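\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\range}{range}
\def\hY{\hat Y}
\def\eps{\epsilon}

\begin{document}
\title{Superposition Forwarding Achieves the Capacity of the Gaussian Relay
Channel with Nonzero Gains Only When Decode-and-Forward Does}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Cover--El Gamal superposition of decode-and-forward and
compress-and-forward on the full-duplex Gaussian relay channel with
independent noises and nonzero gains. The inputs and auxiliary variables may
have arbitrary, non-Gaussian distributions. We prove that the optimized rate
equals the capacity if and only if decode-and-forward alone achieves the
capacity. The same holds with backward decoding and for the extension of the
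scheme to any fixed number of letters. In particular, each of these rates is
strictly below capacity whenever the source--relay SNR is at most the sum of
the other two SNRs. For vector channels in which the source can reproduce any
relay signal at the destination, the equivalence holds with partial
decode-and-forward in place of decode-and-forward. The proof uses a new scheme
in which the source predicts part of the relay's compression message and
transmits coherently with it. The gain we prove is small, and we do not show
that it is uniform in the number of letters.
\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen \cite{vand71}, a third terminal helps a
source to reach a destination. Cover and El Gamal \cite{coga79} gave the two
basic ways of using the helper. In decode-and-forward (DF) the relay recovers
the message and repeats it together with the source. In compress-and-forward
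(CF) it describes its observation to the destination. Their Theorem~7
superposes the two, and we call this superposition forwarding (SF). With its
later refinements \cite{chmg07,rawa11}, it is the standard general lower bound
on the capacity.

How good SF is on the Gaussian channel has remained unclear, because its
optimal distribution is not known. Ramalingam and Wang \cite{rawa10} argued
that jointly Gaussian variables give no more than the better of DF and CF, and
proposed non-Gaussian distributions as one way forward. Luo, Gohary, and
Yanikomeroglu \cite{lugy13} later showed that even Gaussian variables give a
strict gain when the DF and CF rates coincide. Linear relaying can beat the
Gaussian evaluations of both DF and CF \cite{elmz06}, and the cut-set bound is
loose for all nonzero gains \cite{elgn22}. None of these results decides
whether SF with its best distribution achieves the capacity. A capacity formula
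built from DF- and CF-type rates was recently proposed in \cite{ponn26} and
refuted in \cite{shiu26}, but the counterexample is a discrete channel.

We show that no distribution closes the gap. On a Gaussian relay channel with
independent noises and nonzero gains, either DF achieves the capacity, in which
case superposition is unnecessary, or SF is strictly suboptimal. This also
holds for SF applied to any fixed number of channel uses at a time. We do not
compute the optimal SF rate. We show instead that every distribution in which
compression is useful can be improved, by an amount that does not vanish along
an optimizing sequence.

Section~\ref{sec.scheme} presents the improved scheme. Section~\ref{sec.main}
proves the main result, first for a class of vector channels and then for the
scalar channel. Section~\ref{sec.ex} treats the example of \cite{rawa10}, and
Section~\ref{sec.conc} concludes.

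The closest earlier scheme is that of Kang and Ulukus \cite{kaul08}, who
generalized CF so that the relay input can stay correlated with the source
input, in the spirit of \cite{coes80}. A first-order gain from input
correlation is set against a second-order cost in \cite{noel18}. Our way of
amplifying the source's advantage over the destination is related to advantage
distillation \cite{maur93}. What we add is a construction that produces a
strict gain from an arbitrary useful SF distribution.

Notation: Logarithms are natural and $\Gamma(x)=\frac12\log(1+x)$. A
\emph{sign} is a random variable with values $\pm1$. We write $|\cdot|$ for the
Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the
$L^1$ norm of a signed measure. Auxiliary variables take values in arbitrary
standard Borel spaces, and $p(\cdot|\cdot)$ denotes a probability kernel.

\section{Preliminaries}

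\subsection{Gaussian relay channel}

We work with the real vector channel
\begin{equation}\label{eq.ch}
Y_2=AX_1+Z_1,\qquad Y_3=GX_1+BX_2+Z_2.
\end{equation}
The source sends $X_1$, the relay observes $Y_2$ and sends $X_2$, and the
destination observes $Y_3$. The noises are independent standard Gaussian
vectors, independent over time, with total dimension $D$. We put
$Y_0=Y_3-BX_2$. The \emph{scalar channel} has $A=a$, $G=1$, and $B=b$.

The relay input at time $i$ is a function of its observations before time $i$.
The average powers over a block are at most $P_1>0$ and $P_2>0$, for every
message and every relay observation. The capacity is $C=C(P_1,P_2)$.

The \emph{$\ell$-fold extension} of \eqref{eq.ch} treats $\ell$ channel uses as
one. It has block diagonal matrices and powers $\ell P_1,\ell P_2$. A code for
the extension is a code for the original channel, so the capacity of the
extension is at most $\ell C$.

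By time sharing, the capacity is concave and nondecreasing in the powers. Hence
there are $g_1,g_2\ge0$ such that, for all $P_1',P_2'>0$,
\begin{equation}\label{eq.sg}
C(P_1',P_2')\le C+g_1(P_1'-P_1)+g_2(P_2'-P_2).
\end{equation}
Let $R_{BC}=\max I(X_1;Y_0,Y_2)$ subject to $\E|X_1|^2\le P_1$. If $B\neq0$,
CF with Gaussian inputs and ever finer quantization approaches $R_{BC}$ as the
relay power grows. Therefore
\begin{equation}\label{eq.g2}
B\ne0\ \text{ and }\ C<R_{BC}\quad\Longrightarrow\quad g_2>0.
\end{equation}

\subsection{Known achievable rates}

All suprema below are subject to $\E|X_1|^2\le P_1$ and $\E|X_2|^2\le P_2$. On
the scalar channel, DF and Gaussian CF achieve \cite{coga79,elmz06}
\begin{align}
R_{DF}&=\max_{0\le\rho\le1}\min\Big\{\Gamma\big((1-\rho^2)a^2P_1\big),\,
\Gamma\big(P_1+b^2P_2+2\rho|b|\sqrt{P_1P_2}\big)\Big\},\label{eq.df}\\
R_{CF}&=\Gamma\Big(P_1+\frac{a^2b^2P_1P_2}{1+P_1+a^2P_1+b^2P_2}\Big).
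\label{eq.cf}
\end{align}
On any channel \eqref{eq.ch}, partial DF achieves
\begin{equation}\label{eq.pdf}
R_{PDF}=\sup_{p(u,x_1,x_2)}\min\{I(X_1,X_2;Y_3),\
I(U;Y_2|X_2)+I(X_1;Y_3|U,X_2)\}.
\end{equation}

An SF distribution has the form
$p(v)p(u,x_1|v)p(x_2|v)p(\hat y_2|x_2,y_2,u)$. Replacing $U$ by $(U,V)$, we
always assume that $V$ is a function of $U$. Time sharing is included in $V$.
Define
\begin{align*}
F_1&=I(U;Y_2|V,X_2)+I(X_1;Y_3,\hY_2|U,X_2),\\
F_2&=I(X_1,X_2;Y_3)-I(\hY_2;Y_2|U,X_1,X_2,Y_3),\\
F_3&=I(U;Y_2|V,X_2)+I(X_1,X_2;Y_3|U)-I(\hY_2;Y_2|U,X_1,X_2,Y_3),
\end{align*}
and
\begin{equation}\label{eq.sf}
R_{SF}=\sup\min\{F_1,F_2,F_3\}.
\end{equation}
The rate of \cite[Theorem~7]{coga79} is $\min\{F_1,F_2\}$ under the constraint
$I(\hY_2;Y_2|U,X_2,Y_3)\le I(X_2;Y_3|V)$. Backward decoding \cite{chmg07}
relaxes the right side to $I(X_2;Y_3|U)$. Since
\[
F_3-F_1=I(X_2;Y_3|U)-I(\hY_2;Y_2|U,X_2,Y_3),
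\]
either constraint gives $F_3\ge F_1$. Taking $V=X_2$ and $\hY_2$ constant gives
partial DF. Thus both of these rates lie between $R_{PDF}$ and $R_{SF}$, and it
suffices to treat \eqref{eq.sf}. We write $R_{SF}^{(\ell)}$ for $1/\ell$ times
the rate \eqref{eq.sf} of the $\ell$-fold extension.

\section{Superposition with a Predictable Relay Codeword}\label{sec.scheme}

In SF, the part of the relay signal that carries the compression index is
unknown to the source, so its power is never combined coherently. We replace
part of the random bin index by a sequence of signs computed from the
compression codeword. The source guesses these signs from its own earlier
codeword and adds the guess to its transmission.

Let $V$ be a function of $U$, let $T_1,T_2$ be signs, and consider a law
\begin{equation}\label{eq.law}
p(u,x_1)\,p(x_2,t_2|v)\,p(t_1|t_2)
\end{equation}
in which $T_2$ is uniform given $V$. Fix a vector $s$. Let $Y_2,Y_3$ be the
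outputs when the inputs are $X_1+T_1s$ and $X_2$, let $Y_0=Y_3-BX_2$, and draw
$\hY_2$ from a kernel $p(\hat y_2|y_2,u)$. Set
\begin{equation}\label{eq.six}
\begin{aligned}
I_1&=I(U;Y_2|V),& I_2&=I(U,X_2,T_2;Y_3),& I_3&=I(X_2,T_2;Y_3|U),\\
I_4&=I(X_1;Y_0|U),& I_5&=I(X_1;Y_0,\hY_2|U),& I_6&=I(\hY_2;Y_2|U,X_1),
\end{aligned}
\end{equation}
\begin{equation}\label{eq.F}
F=\min\{I_1+I_5,\ I_2+I_4-I_6,\ I_1+I_3+I_4-I_6\}.
\end{equation}

\begin{theorem}\label{th.code}
Let the sign $T_2'$ be a function of $(U,\hY_2)$, and let the sign $T_1'$ be
drawn from a kernel $p(t_1'|u,x_1)$. Suppose that
\begin{enumerate}
\item $(T_1',T_2')$ has the same law as $(T_1,T_2)$;
\item $\min\{I_3-I_6,\ I_5-I_4\}>\log2$;
\item $\E|X_1+T_1s|^2<P_1$ and $\E|X_2|^2<P_2$.
\end{enumerate}
Then $C\ge F-\lambda$, where $\lambda=I(T_2';U,Y_0)$.
\end{theorem}

\begin{IEEEproof}
By 2) and 3), all quantities in \eqref{eq.six} are finite. We use $K+1$ blocks
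of length $n$. Block $j\le K$ carries messages $m_j'$ and $m_j''$ of rates $R'$
and $R''$, and we fix $m_0'=m_{K+1}'=m''_{K+1}=1$.

\paragraph{Codebook generation}
Independently for each block, generate the following sequences symbol by
symbol.
\begin{itemize}
\item $V^n(m_-)$ from $p(v)$, for each of $e^{nR'}$ indices $m_-$.
\item $U^n(m'|m_-)$ from $p(u|v)$, and $X_1^n(m''|m',m_-)$ from $p(x_1|u)$.
\item $\hY_2^n(l|m',m_-)$ from $p(\hat y_2|u)$, for $e^{n\hat R}$ indices $l$.
Place each one independently and uniformly in one of $e^{nR_0}$ bins.
\item $X_2^n(w,t^n|m_-)$ from $\prod_ip(x_2|v_i,t_i)$, for every bin $w$ and
every $t^n\in\{\pm1\}^n$.
\end{itemize}
Set $w_0=1$. As part of the code, draw initial sign sequences
$(T_{1,1}^n,T_{2,1}^n)$ i.i.d.\ from $p(t_1,t_2)$.

\paragraph{Encoding}
In block $j$ the source sends $X_1^n(m_j''|m_j',m_{j-1}')+T_{1,j}^ns$. It then
draws $T_{1,j+1}^n$ by applying $p(t_1'|u,x_1)$ to its codewords. The relay
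sends $X_2^n(w_{j-1},T_{2,j}^n|m_{j-1}')$. A sequence that violates its power
constraint is replaced by zero, and we count this as an error.

All decoders use threshold tests. Fix a small $\gamma>0$. A tuple of sequences
\emph{passes} the test for an information density $\imath$ if the sum of
$\imath$ over its coordinates is at least $n(\E\imath-\gamma)$.

\paragraph{Decoding at the relay}
The relay finds the unique $m_j'$ that passes the test for
$\imath(U;Y_2|V)$. It picks $l_j$ with probability proportional to the
likelihood $\prod_ip(y_{2i}|u_i,\hat y_{2i}(l))$, as in \cite{socp16}. It lets
$w_j$ be the bin of $l_j$, and computes $T_{2,j+1}^n$ symbol by symbol from
$(U^n,\hY_2^n(l_j))$.

\paragraph{Decoding at the destination}
The destination works backward. At block $j$ it knows $m_j'$ and, if $j\le K$,
also $(w_j,T_{2,j+1}^n)$. It first finds the unique triple
$(m_{j-1}',w_{j-1},T_{2,j}^n)$ that passes the tests for
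$\imath(U,X_2,T_2;Y_3)$ and $\imath(X_2,T_2;Y_3|U)$. If $j\le K$, it then forms
$Y_0^n$. It finds the unique $m_j''$ that, together with some $l$ in bin $w_j$,
passes the tests for $\imath(X_1;Y_0,\hY_2|U)$ and for
\[
\imath^*=\imath(X_1;\hY_2|U)+\imath(X_1,\hY_2;Y_0,T_2'|U).
\]
Here $T_{2,j+1}^n$ plays the role of $T_2'$.

\paragraph{Rate analysis}
As usual, we bound each error event in the system where earlier decisions are
correct and no sequence is replaced by zero. The codebooks of block $j$ are
fresh and symmetric in the message and bin labels. Its error probabilities and
the law of its outgoing signs therefore depend on the past only through its
incoming signs.

Suppose first that the incoming sign pairs are i.i.d.\ with law $p(t_1,t_2)$.
The soft-covering lemma \cite[Section VII]{cuff13} states that, if
\begin{equation}\label{eq.cover}
\hat R>I(\hY_2;Y_2|U)=I(X_1;\hY_2|U)+I_6,
\end{equation}
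then the expected $L^1$ distance between
$e^{-n\hat R}\sum_l\prod_ip(\cdot|U_i,\hY_{2i}(l))$ and $\prod_ip(\cdot|U_i)$,
as laws of $Y_2^n$, tends to zero. At a cost $o(1)$ in total variation, we may
thus assume that $l_j$ is uniform and that $Y_2^n$ is generated from the
codeword $l_j$. The remaining channel variables keep their conditional law
given $(U^n,Y_2^n)$. In this idealized system the true sequences are jointly
i.i.d., and all other codewords are drawn independently from their generating
laws. By 1), the outgoing sign pairs are again i.i.d.\ with law $p(t_1,t_2)$.
By induction, the idealization costs $o(1)$ in each of the $K+1$ blocks.

By the law of large numbers, the true sequences pass all tests and meet the
power constraints with probability tending to one. For a false candidate, the
exponential of the relevant test statistic has mean at most one. It therefore
passes with probability at most $e^{-n(\E\imath-\gamma)}$. A sum over false
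sign sequences is at most $2^n$ times the average over uniform signs. Writing
$R_w=R_0+\log2$, we obtain the sufficient conditions
\begin{align*}
R'&<I_1 &&\text{(false $m_j'$ at the relay)},\\
R'+R_w&<I_2 &&\text{(false $m_{j-1}'$)},\\
R_w&<I_3 &&\text{(true $m_{j-1}'$, false bin or signs)},\\
R''&<I_5 &&\text{(false $m_j''$, $l=l_j$)},\\
R''+\hat R-R_0&<\E\imath^* &&\text{(false $m_j''$, $l\ne l_j$)}.
\end{align*}
The first condition is not needed if $R'=0$. Since $T_2'$ is uniform and is a
function of $(U,\hY_2)$,
\[
\E\imath^*\ge I(X_1;\hY_2|U)+I_4+\log2-\lambda.
\]
So \eqref{eq.cover} and the last condition can both be met when
$R''<I_4+R_w-I_6-\lambda$.

Let $R_w$ approach $\min\{I_3,I_5-I_4+I_6\}$ from below. Let $R'$ approach
$\min\{I_1,I_2-R_w\}$, which is nonnegative because $I_2\ge I_3$. Let $R''$
approach $I_4+R_w-I_6-\lambda$, which is at most $I_5$. By 2) and
$\lambda\le\log2$, both $R_0$ and $R''$ are positive. The sum $R'+R''$
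approaches $F-\lambda$. Finally, fix a good realization of all the randomness
and let $K\to\infty$.
\end{IEEEproof}

The signs take up $\log2$ nats of the relay's link, but they return all except
$\lambda$ of this as useful description. We therefore look for signs that the
source can guess much better than the destination can.

\section{Suboptimality of the Superposition Scheme}\label{sec.main}

\subsection{Reduction of the distributions}

We may assume that the quantizer in \eqref{eq.sf} does not depend on $X_2$. To
see this, draw a fresh copy $X_2^\circ$ from $p(x_2|v)$, run the quantizer with
$X_2^\circ$ in place of $X_2$, and append $X_2^\circ$ to its output. Given $U$,
the input $X_2$ is independent of $(X_1,Y_2,Y_0)$, and given $X_2$, the output
$Y_3$ is equivalent to $Y_0$. So $F_1,F_2,F_3$ are unchanged. After this
reduction, $\min\{F_1,F_2,F_3\}$ is the quantity $F$ of
\eqref{eq.six}--\eqref{eq.F}, with $s=0$ and the signs omitted.

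For $\Delta>0$, call such a distribution \emph{$\Delta$-useful} if it meets the
power constraints and $F\ge R_{PDF}+\Delta$. From \eqref{eq.pdf} we have
$R_{PDF}\ge\min\{I_2+I_4,I_1+I_4\}$. A $\Delta$-useful distribution has
$I_2+I_4>R_{PDF}$, and so $I_1+I_4\le R_{PDF}$. Then \eqref{eq.F} gives
\begin{equation}\label{eq.useful}
I(X_1;\hY_2|U,Y_0)=I_5-I_4\ge\Delta,\qquad
\Delta+I_6\le I_3\le\tfrac12\|B\|^2P_2.
\end{equation}
The next lemma lets us proceed without knowing whether the supremum in
\eqref{eq.sf} is attained.

\begin{lemma}\label{lem.unif}
There are $\alpha\in(0,1]$ and $\beta,\zeta>0$, depending only on the channel,
the powers, and $\Delta$, such that every $\Delta$-useful distribution has the
following properties.
\begin{enumerate}
\item[(a)] Some sign $f=f(U,\hY_2)$ satisfies
$\E\Var(f|U,Y_0)-\E\Var(f|U,X_1)\ge\alpha$.
\item[(b)] Some sign $T_2$, drawn from $(V,X_2)$ and uniform given $V$,
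satisfies $\E[T_2\langle e_2,X_2\rangle]\ge\beta$ for some coordinate unit
vector $e_2$.
\item[(c)] $I(X_1;Y_2|U,Y_0,\hY_2)\ge\zeta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{ap.unif}.
\end{IEEEproof}

\subsection{Main result}

The proof of the following theorem uses Lemmas~\ref{lem.sign}
and~\ref{lem.pert}, which are given in Appendix~\ref{ap.two}.

\begin{theorem}\label{th.main}
Consider the channel \eqref{eq.ch} with $\range(B)\subseteq\range(G)$. If
$R_{SF}>R_{PDF}$, then $C>R_{SF}$. Consequently, $R_{SF}=C$ if and only if
$R_{PDF}=C$.
\end{theorem}

\begin{IEEEproof}
The second claim follows from the first, because $R_{PDF}\le\min\{R_{SF},C\}$.
Let $\Delta=(R_{SF}-R_{PDF})/2>0$. It suffices to find $\eta>0$ such that
$C\ge F+\eta$ for every $\Delta$-useful distribution. By \eqref{eq.useful},
$B\ne0$.

By Lemma~\ref{lem.unif}(c),
\[
F\le I_1+I_5=I(U;Y_2|V)+I(X_1;Y_0,Y_2|U)-I(X_1;Y_2|U,Y_0,\hY_2)
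\le R_{BC}-\zeta.
\]
If $C\ge R_{BC}$, we can take $\eta=\zeta$. From now on assume $C<R_{BC}$, so
that $g_2>0$ by \eqref{eq.g2}. Constants in $O(\cdot)$ will depend only on the
channel and the powers.

Fix a $\Delta$-useful distribution and a large integer $k$. We apply
Theorem~\ref{th.code} to the $(k+1)$-fold extension, with independent positions
$0,1,\dots,k$. Positions $1,\dots,k$ use the given distribution and produce the
signs. Position $0$ uses the signs.

\emph{Producing the signs.} By Lemma~\ref{lem.unif}(a) and
Lemma~\ref{lem.sign}, positions $1,\dots,k$ yield uniform signs $T_1',T_2'$ of
the form required in Theorem~\ref{th.code}, with
\begin{equation}\label{eq.theta}
\theta:=\E[T_1'T_2']\in[2^{-k/2-1},\tfrac12],\qquad
\lambda\le2\theta^2(1-\alpha^2/4)^k.
\end{equation}
The construction appends independent randomness to $V$ and to $\hY_2$, which
changes none of $I_1,\dots,I_6$.

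\emph{Using the signs.} In position $0$, take $T_2$ and $e_2$ from
Lemma~\ref{lem.unif}(b). Draw $T_1$ from $T_2$ so that
$\E[T_1|T_2]=\theta T_2$. Then condition 1) of Theorem~\ref{th.code} holds, and
$T_1$ is uniform and independent of $(U,X_1)$. By the range assumption there is
a vector $e_1$ with $Ge_1=Be_2$. There are finitely many choices of $e_2$, so
$|Ae_1|^2+|Ge_1|^2+|e_1|^2\le L$ for a constant $L\ge1$. Put
\[
\eps=\theta/k^2,\qquad \kappa^2=1+2L\eps^2.
\]
In position $0$ the source and the relay send
\[
\kappa(X_1+\eps T_1e_1)\qquad\text{and}\qquad\kappa(X_2-\eps\theta T_2e_2),
\]
and the relay applies the original quantizer to $Y_2/\kappa$. This has the form
\eqref{eq.law}. The two powers in this position are at most
\begin{equation}\label{eq.pow}
P_1+O(\eps^2)\qquad\text{and}\qquad P_2-2\beta\eps\theta+O(\eps^2).
\end{equation}
The outputs satisfy
\begin{align}
Y_2/\kappa&=AX_1+\eps T_1Ae_1+Z_1/\kappa,\label{eq.o2}\\
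Y_0/\kappa&=GX_1+\eps T_1Ge_1+Z_2/\kappa,\label{eq.o0}\\
Y_3/\kappa&=GX_1+BX_2+\eps(T_1-\theta T_2)Ge_1+Z_2/\kappa.\label{eq.o3}
\end{align}

In \eqref{eq.o2} and \eqref{eq.o0} the perturbation has mean zero given
$(U,X_1)$. By Lemma~\ref{lem.pert}, each of $I_1,I_4,I_5$ decreases by at most
$O(\eps^2\log\frac1\eps)$. The same lemma shows that $I_6$ grows by a factor of
at most $\kappa^D$, hence by $O(\eps^2)$ in view of \eqref{eq.useful}. In
\eqref{eq.o3} the perturbation has mean zero given $(U,X_1,X_2,T_2)$. So $I_2$
and $I_3$ also decrease by at most $O(\eps^2\log\frac1\eps)$.

\emph{Comparing gain and loss.} The quantities \eqref{eq.six} add over the
$k+1$ positions. By \eqref{eq.useful}, condition 2) of Theorem~\ref{th.code}
holds for large $k$. The theorem shows that the extension supports the rate
\[
(k+1)F-O\big(\eps^2\log\tfrac1\eps\big)-\lambda
\]
at any total powers above those just used. Dividing by $k+1$ gives a rate for
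the original channel. Substituting it and \eqref{eq.pow} into \eqref{eq.sg}
yields
\[
(k+1)(C-F)\ge2g_2\beta\eps\theta-O\big(\eps^2\log\tfrac1\eps\big)-\lambda.
\]
By \eqref{eq.theta}, $\log\frac1\eps=O(k)$. Hence
\begin{equation}\label{eq.final}
(k+1)(C-F)\ge\theta^2\Big[\frac{2g_2\beta}{k^2}-O\Big(\frac1{k^3}\Big)
-2(1-\alpha^2/4)^k\Big].
\end{equation}
The bracket and all the requirements on $k$ are the same for every
$\Delta$-useful distribution. Fix $k$ so large that the bracket is at least
$g_2\beta/k^2$. Then we can take
\[
\eta=\frac{2^{-k-2}g_2\beta}{k^2(k+1)}>0.
\]
\end{IEEEproof}

\begin{theorem}\label{th.scalar}
Consider the scalar channel with $ab\ne0$, and let $\ell\ge1$. Then
$R_{SF}^{(\ell)}\le C$, with equality if and only if $R_{DF}=C$. In particular,
$R_{SF}^{(\ell)}<C$ whenever
\begin{equation}\label{eq.region}
a^2P_1\le P_1+b^2P_2.
\end{equation}
\end{theorem}

\begin{IEEEproof}
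We first bound \eqref{eq.pdf} for the $\ell$-fold extension. If $a^2\le1$, then
$Y_2$ is stochastically degraded with respect to $Y_0$, so
$I(U;Y_2|X_2)\le I(U;Y_3|X_2)$. The rate is then at most
$I(X_1;Y_3|X_2)\le\ell\,\Gamma(P_1)$. If $a^2>1$, then
$I(X_1;Y_3|U,X_2)\le I(X_1;Y_2|U,X_2)$. The rate is then at most
$\min\{I(X_1,X_2;Y_3),I(X_1;Y_2|X_2)\}$. Each of these terms is at most $\ell$
times its value for a uniformly chosen coordinate, so the rate is at most
$\ell R_{DF}$. Thus the partial DF rate of the extension equals
$\ell\max\{\Gamma(P_1),R_{DF}\}$.

Apply Theorem~\ref{th.main} to the extension, whose capacity is at most
$\ell C$. Either $R_{SF}^{(\ell)}<C$, or
$R_{SF}^{(\ell)}=\max\{\Gamma(P_1),R_{DF}\}$. Since
$\Gamma(P_1)<R_{CF}\le C$ by \eqref{eq.cf}, and $R_{SF}^{(\ell)}\ge R_{DF}$,
the first claim follows.

Under \eqref{eq.region} we have $R_{DF}=\Gamma(a^2P_1)<R_{BC}$. Suppose that
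$C=R_{DF}$. Then $g_2>0$ by \eqref{eq.g2}. For small $\rho>0$, reduce the relay
power to $P_2'=(\sqrt{P_2}-\rho\sqrt{P_1}/|b|)^2$ and use correlation $\rho$ in
\eqref{eq.df}. The second term there becomes $\Gamma((1-\rho^2)P_1+b^2P_2)$,
which is at least the first. So $C(P_1,P_2')\ge C-O(\rho^2)$. This contradicts
\eqref{eq.sg}, because $P_2-P_2'$ is of order $\rho$.
\end{IEEEproof}

\subsection{Discussion}

The three terms in \eqref{eq.final} explain the result. The relay gives up a
small part of its signal and saves power of order $\eps\theta$. The source
restores that part on average. It pays only order $\eps^2$ in power, and what
remains at the receivers is a zero-mean disturbance. The last term is the
information in the signs that the destination already has.

This last term can be made negligible whenever compression helps. A useful
description satisfies $I(X_1;\hY_2|U,Y_0)>0$. Since the noises are independent,
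this says that the source knows more about $\hY_2$ than the destination does.
Combining $k$ symbols weakens both predictions, but it weakens the
destination's exponentially faster.

The range condition holds whenever $G$ has full row rank. It fails when the
relay has an orthogonal link to the destination, and we make no claim for that
model. The constants in Lemma~\ref{lem.unif} depend on the dimension. Thus
Theorem~\ref{th.scalar} does not decide whether $R_{SF}^{(\ell)}$ tends to $C$
as $\ell\to\infty$. The gain $\eta$ is very small and is not an estimate of the
true gap.

\section{Example}\label{sec.ex}

In the example of \cite{rawa10}, the relay lies on the unit segment from the
source to the destination, at distance $d$ from the source. The gains are
$a=1/d$ and $b=1/(1-d)$, and $P_1=P_2$. Condition \eqref{eq.region} becomes
\[
\frac1{d^2}\le1+\frac1{(1-d)^2}.
\]
The left side decreases in $d$ and the right side increases. At $d=0.47$ they
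are about $4.53$ and $4.56$. So for $0.47\le d<1$, at every power level, SF is
strictly below capacity for each fixed number of letters, even after
optimization over all distributions. For smaller $d$, SF achieves the capacity
exactly when \eqref{eq.df} does.

\section{Conclusion}\label{sec.conc}

On the scalar Gaussian relay channel with independent noises and nonzero gains,
superposing CF on DF never turns a suboptimal scheme into an optimal one.
Neither non-Gaussian distributions nor a fixed number of extra letters changes
this. Whenever compression is useful, the source can partly predict it, and SF
does not use that prediction. The size of the true gap, and whether it persists
as the number of letters grows, remain open.

\appendices
\section{Proof of Lemma~\ref{lem.unif}}\label{ap.unif}

We twice discard a rare event. Suppose an input of second moment at most $P$
passes through a matrix $H$ and standard Gaussian noise. If we split a mutual
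information across this channel according to an event of probability $p$ that
is independent of the noise, then the indicator and the event itself contribute
at most
\begin{equation}\label{eq.tail}
H_b(p)+\frac{pD}2\log\Big(1+\frac{\|H\|^2P}{p}\Big),
\end{equation}
where $H_b$ is the binary entropy. This tends to zero with $p$. All constants
below depend only on the channel, the powers, and $\Delta$.

\emph{Part (a).} By \eqref{eq.useful}, $A\neq0$. Let $J$ be the indicator of
$\{|X_1|>M\}$ and let $\Theta=(U,Y_0,J)$. Choose $M$ so that \eqref{eq.tail},
with $H=A$ and $P=P_1$, is at most $\Delta/2$ for all $p\le P_1/M^2$. Let $\Pi$
be the law of $X_1$ given $\Theta$. Given $\Theta$, draw $X',X''$ from $\Pi$,
independently of each other and of everything else. Let $Q_{u,x}$ be the law of
$\hY_2$ given $(U,X_1)=(u,x)$. By \eqref{eq.useful} and the convexity of
relative entropy,
\[
\E\big[(1-J)\,\mathrm{KL}(Q_{U,X'}\|Q_{U,X''})\big]\ge\Delta/2.
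\]
Put $\nu=A(X'-X'')$ and $m=2\|A\|M$, so that $|\nu|\le m$ when $J=0$. By data
processing, the relative entropy above is at most $|\nu|^2/2$, and the
corresponding $\chi^2$ divergence is at most $\exp(|\nu|^2)$. Hence the event
\[
\mathcal E=\{J=0,\ \mathrm{KL}(Q_{U,X'}\|Q_{U,X''})\ge\Delta/4\}
\]
has probability at least $p_0=\Delta/(2m^2)$, and $|\nu|^2\ge\Delta/2$ on
$\mathcal E$.

The inequality $t\log t-t+1\le|t-1|^{3/2}$ and Cauchy--Schwarz give
$\mathrm{KL}(Q\|Q')^2\le\|Q-Q'\|_1\,\chi^2(Q\|Q')$. So on $\mathcal E$,
\[
\|Q_{U,X'}-Q_{U,X''}\|_1\ge\tau:=(\Delta/4)^2\exp(-m^2).
\]
By Pinsker's inequality, $\|Q_{u,x}-Q_{u,y}\|_1\le|A(x-y)|$. Partition the ball
$|x|\le M$ into $N$ cells of diameter at most $\tau/(8\|A\|)$. For some two
cells, the event that $\mathcal E$ occurs with $X'$ in the first and $X''$ in
the second has probability at least $p_0/N^2$. Fix points $x',x''$ in these
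cells.

Let $f(u,\cdot)$ be the sign of a jointly measurable density of
$Q_{u,x'}-Q_{u,x''}$, with the value $1$ where the density vanishes. Put
$\bar f(u,x)=\int f(u,\cdot)\,dQ_{u,x}$. On the event just chosen,
$\bar f(U,x')-\bar f(U,x'')\ge3\tau/4$, and so
$\bar f(U,X')-\bar f(U,X'')\ge\tau/2$. Since $f$ and $Y_0$ are independent given
$(U,X_1)$,
\begin{align*}
\E\Var(f|U,Y_0)-\E\Var(f|U,X_1)
&=\E\Var(\bar f(U,X_1)|U,Y_0)\\
&\ge\E\Var(\bar f(U,X_1)|\Theta)\\
&=\tfrac12\E\big(\bar f(U,X')-\bar f(U,X'')\big)^2
\ge\frac{p_0\tau^2}{8N^2}.
\end{align*}

\emph{Part (b).} Subtract from each coordinate of $X_2$ a conditional median
given $V$, and call the result $\tilde X$. Let $\mu=\E|\tilde X|$. Then
$\Pr(|\tilde X|>1)\le\mu$ and $\E[|\tilde X|^2;|\tilde X|\le1]\le\mu$. By
\eqref{eq.useful},
\[
\Delta\le I_3\le I(X_2;Y_3|U,X_1)=I(X_2;BX_2+Z_2|V).
\]
The right side is at most $\|B\|^2\mu/2$ plus \eqref{eq.tail} with $H=B$,
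$P=P_2$, and some $p\le\mu$. So $\mu$ is bounded below by a positive constant.
Hence $\E|\langle e_2,\tilde X\rangle|\ge\beta$ for a constant $\beta>0$ and
some coordinate vector $e_2$. Let $T_2$ be the sign of
$\langle e_2,\tilde X\rangle$, with ties broken at random so that $T_2$ is
uniform given $V$. Then
$\E[T_2\langle e_2,X_2\rangle]=\E|\langle e_2,\tilde X\rangle|\ge\beta$.

\emph{Part (c).} Keep the notation of part (a). Since $J$ is a function of
$X_1$, it suffices to bound $\mathcal I=I(X_1;Y_2|\Theta,\hY_2)$ from below.
Draw $Y_2'$ afresh from the law of $Y_2$ given $(U,X_1,\hY_2)$. Then
$(\Theta,\hY_2,Y_2')$ has the same law as $(\Theta,\hY_2,Y_2)$. Let $\Pi_y$ be
the law of $X_1$ given $\Theta$ and $Y_2=y$. Conditioning also on $\hY_2$ does
not change this law. Comparing $\Pi_{Y_2}$ and $\Pi_{Y_2'}$ with the law of
$X_1$ given $(\Theta,\hY_2)$, we get from Pinsker's inequality that
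\begin{equation}\label{eq.pins}
\E\|\Pi_{Y_2}-\Pi_{Y_2'}\|_1\le2\sqrt{2\mathcal I}.
\end{equation}

Choose $M'$ such that $\max\{|Y_2|,|Y_2'|\}>M'$ has probability at most
$p_0/3$. The density $\Lambda_y=d\Pi_y/d\Pi$ is proportional to
$\exp(-|y-Ax|^2/2)$. If $J=0$ and $|y|\le M'$, it is at least
$\Lambda_*=\exp(-(M'+m)^2/2)$. For $J=0$ and $|y|,|y'|\le M'$, the inequality
$|p-q|\ge\min\{p,q\}|\log(p/q)|$ gives
\begin{align}
2\|\Pi_y-\Pi_{y'}\|_1
&\ge\|\Pi_y\otimes\Pi_{y'}-\Pi_{y'}\otimes\Pi_y\|_1\nonumber\\
&=\E\big[|\Lambda_y(X')\Lambda_{y'}(X'')-\Lambda_{y'}(X')\Lambda_y(X'')|
\,\big|\,\Theta\big]\nonumber\\
&\ge\Lambda_*^2\,\E\big[|\langle\nu,y-y'\rangle|\,\big|\,\Theta\big].
\label{eq.tilt}
\end{align}

Given all the other variables, the law of $Y_2'-AX_1$ has expected relative
entropy $I_6$ from the standard Gaussian law. Under the standard Gaussian law,
the event $\{\nu\ne0,\ |\langle\nu,Y_2-Y_2'\rangle|\le t|\nu|\}$ would have
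probability at most $t$. By data processing, for $0<t<1$ its true probability
is at most $(I_6+\log2)/\log(1/t)$. By \eqref{eq.useful}, this is at most
$p_0/3$ for a constant $t>0$.

So with probability at least $p_0/3$, the event $\mathcal E$ occurs,
$|Y_2|,|Y_2'|\le M'$, and
$|\langle\nu,Y_2-Y_2'\rangle|\ge t\sqrt{\Delta/2}$. Together with
\eqref{eq.pins} and \eqref{eq.tilt}, this gives
\[
4\sqrt{2\mathcal I}\ge\Lambda_*^2\,t\sqrt{\Delta/2}\;p_0/3.
\]
This proves (c). \hfill$\blacksquare$

\section{Two Lemmas Used for Theorem~\ref{th.main}}\label{ap.two}

\begin{lemma}\label{lem.sign}
Take $k$ independent copies of a distribution with the property in
Lemma~\ref{lem.unif}(a), and regard them as one letter. After independent
randomness is appended to $V$ (hence to $U$) and to $\hY_2$, there are uniform
signs $T_1'$, drawn from $(U,X_1)$, and $T_2'$, a function of $(U,\hY_2)$, that
satisfy \eqref{eq.theta}.
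\end{lemma}

\begin{IEEEproof}
Choose $\omega$ with $\sin^2\omega=\sigma:=\alpha/2$. For one copy, let
\[
\psi=\E[\exp(\mathrm i\omega f)|U,X_1],\qquad
\psi_0=\E[\exp(\mathrm i\omega f)|U,Y_0].
\]
Then $|\psi|^2=1-\sigma\Var(f|U,X_1)$ and $|\psi_0|^2=1-\sigma\Var(f|U,Y_0)$.
Put $q=(\E|\psi|)^2\in[\frac12,1]$ and $q_0=\E|\psi_0|^2$. Since
$\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$,
\[
q\ge2\E|\psi|-1\ge1-\sigma\E\Var(f|U,X_1)-\sigma^2
\ge q_0+\sigma\alpha-\sigma^2=q_0+\alpha^2/4.
\]
Hence $q_0\le q(1-\alpha^2/4)$.

Index the copies by $j=1,\dots,k$. Append to $V$ an independent phase $\Phi$,
uniform on $[0,2\pi)$. Append to $\hY_2$ an independent variable $\Xi$, uniform
on $[-1,1]$. Let $T_2'$ be the sign of $\cos(\Phi+\omega\sum_jf_j)-\Xi$. Draw
$T_1'$ with conditional mean $\cos(\Phi+\sum_j\arg\psi_j)$. Both signs are
uniform because $\Phi$ is. By the independence of the copies,
\[
\E[T_2'|U,X_1]=\Big(\prod_j|\psi_j|\Big)\cos\Big(\Phi+\sum_j\arg\psi_j\Big).
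\]
Averaging over $\Phi$ and the copies gives $\theta=\frac12q^{k/2}$. The same
computation with $\psi_0$ gives $\E(\E[T_2'|U,Y_0])^2=\frac12q_0^k$. Relative
entropy is at most the $\chi^2$ divergence, so
\[
\lambda\le\E\big(\E[T_2'|U,Y_0]\big)^2=\tfrac12q_0^k
\le2\theta^2(1-\alpha^2/4)^k.
\]
\end{IEEEproof}

\begin{lemma}\label{lem.pert}
Let $\Omega$ be a random variable, and let $x(\Omega)$ be a vector of dimension
at most $D$ with $\E|x(\Omega)|^2\le M_0$. Suppose that, given $\Omega$, the
scalar $\xi$ has mean zero and lies in an interval of length $2$. Let $c$ be a
vector with $|c|^2\le L$, where $L\ge1$, and let $\kappa^2=1+2L\eps^2$. With
$Z$ standard Gaussian and independent of $(\Omega,\xi)$, put
\[
Y=x(\Omega)+Z,\qquad Y^\eps=x(\Omega)+\eps\xi c+Z/\kappa.
\]
Let $S$ and $W$ be functions of $\Omega$. Let one fixed kernel produce $\hY$
from $(Y,W)$ and $\hY^\eps$ from $(Y^\eps,W)$. Then, for small $\eps>0$,
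\begin{align}
I(S;\hY^\eps|W)&\ge I(S;\hY|W)-O\big(\eps^2\log\tfrac1\eps\big),
\label{eq.p1}\\
I(\hY^\eps;Y^\eps|\Omega)&\le\kappa^D\,I(\hY;Y|\Omega).\label{eq.p2}
\end{align}
The range of $\eps$ and the implied constant depend only on $D$, $L$, and
$M_0$.
\end{lemma}

\begin{IEEEproof}
Let $\phi$ be the standard Gaussian density, and take $\eps$ so small that
$\kappa^4\le2$. Hoeffding's lemma gives
$\E[\exp(t\xi)|\Omega]\le\exp(t^2/2)$. So, given $\Omega$, the density of
$\eps\xi c+Z/\kappa$ at $z$ is at most
\[
\kappa^D\phi(\kappa z)\,\E\big[\exp(\kappa^2\eps\xi\langle c,z\rangle)
\,\big|\,\Omega\big]
\le\kappa^D\phi(0)\exp\Big(-\frac{\kappa^2-\kappa^4L\eps^2}2|z|^2\Big)
\le\kappa^D\phi(z).
\]
Let $p=1-\kappa^{-D}\le DL\eps^2$. We can therefore generate $Y$ with a
Bernoulli$(p)$ variable $J$ independent of $\Omega$. If $J=0$, then $Y$ has the
conditional law of $Y^\eps$ given $\Omega$. If $J=1$, then $Y-x(\Omega)$ has a
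conditional density bounded by $\phi/p\le1/p$.

Since $J$ is independent of $(S,W)$,
\[
I(S;\hY|W)\le I(S;\hY|W,J)\le I(S;\hY^\eps|W)+p\,I(\Omega;Y|J=1).
\]
We have $h(Y|\Omega,J=1)\ge\log p$ and $\E[|Y|^2\,|\,J=1]\le(M_0+D)/p$. Hence
\[
p\,I(\Omega;Y|J=1)\le p\log\frac1p+\frac{pD}2\log\frac{2\pi e(M_0+D)}p,
\]
which proves \eqref{eq.p1}. For \eqref{eq.p2}, note that $\hY$ is independent
of $J$ given $(Y,\Omega)$. Thus
\[
I(\hY;Y|\Omega)=I(\hY;Y,J|\Omega)\ge I(\hY;Y|\Omega,J)
\ge(1-p)\,I(\hY^\eps;Y^\eps|\Omega).
\]
\end{IEEEproof}

\end{document}
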